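# Escape Time of Dissipative Quantum Neural Networks from Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative quantum neural networks (DQNNs) with random global perceptrons have exponentially small derivatives at initialization. This does not determine how long training takes, because the standard update rule moves exponentially many parameters in a direction that depends on the network. Here we bound the training time of Haar-random DQNNs with $n$ qubits per layer and $h$ hidden layers, assuming exact gradients and bounded learning rates. For the local cost with balanced targets, leaving the plateau takes time at least $2^{n(h-2)/2}/\mathrm{poly}(n)$ for every fixed $h\ge2$. This exponent is optimal: on a two-state classification task, gradient flow with a layerwise schedule and exponentially small random kicks gains an inverse-polynomial advantage in time $2^{n(h-2)/2}\,\mathrm{poly}(n)$. The best escape time for that task is therefore polynomial with two hidden layers and exponential with three, although the initial gradient is exponentially small in both cases. For the fidelity cost, one hidden layer already forces time $2^{n/2}/\mathrm{poly}(n)$ for any fixed training set.

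---

*Introduction.—*Vanishing gradients are an old obstacle to training neural networks, but a small gradient does not always mean slow training. Gradient flow leaves a saddle with an unstable direction in a time only logarithmic in the inverse of its initial slope along that direction. It can stay near a more degenerate saddle far longer. In deep linear networks, the depth decides which case occurs [1].

For quantum neural networks, the corresponding obstacle is the barren plateau [2]. Beer *et al.* [3] proposed a network of unitary perceptrons in which each layer is discarded after use. They trained it by steepest descent on the unitary group and saw no plateau in small simulations. Sharma, Cerezo, Cincio, and Coles [4], who named these networks dissipative, then proved that for global 2-design perceptrons the derivative of the cost along an update has variance $O(2^{-n})$.

Their bound concerns the first step only. Its proof also holds the update direction fixed while averaging over the perceptrons, whereas the algorithm of Ref. [3] computes that direction from the perceptrons. Each perceptron has $4^{n+1}$ parameters, so the distinction matters.

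Later work related vanishing gradients to cost concentration [5,6] and showed that individual higher derivatives vanish too [7]. Gradient variances have been bounded for circuits with nonunital noise or resets [8,9], and DQNN training has been studied numerically [10]. The analytic results among these concern a random point of the landscape. Recent bounds on iteration counts in related models assume flatness or a gradient inequality along the trajectory [11,12]. To our knowledge, no lower bound on the training time of the algorithm of Ref. [3] was known.

Here we prove such a bound for both cost functions of Ref. [4]. For the local cost with balanced targets, we also construct a training schedule that attains it, up to polynomial factors, for any fixed number $h\ge 2$ of hidden layers. This shows how far the untrainability result of Ref. [4] can be strengthened: it extends to exponentially long trajectories from three hidden layers on, and does not extend at two.

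We assume Haar-random initialization, which is stronger than the 2-design assumption of Ref. [4]. We also grant the optimizer exact gradients, so our upper bounds concern training time and not measurement cost.

*Preliminaries.—*The DQNN has an input layer, $h$ hidden layers, and an output layer, each of $n$ qubits. We write
$$d=2^n,\qquad D=2d,\qquad L=h+1,\qquad M=nL .$$
The perceptron $V^l_j\in U(D)$ acts on qubit $j$ of layer $l$, prepared in $|0\rangle$, and on all of layer $l-1$. The perceptrons of a layer act in the order $j=1,\dots,n$, after which layer $l-1$ is discarded. Initially the $M$ perceptrons are independent and Haar distributed, and independent of the training data. Throughout, $n$ is sufficiently large and $h$ is at most polynomial in $n$.

The cost is $C=\frac1N\sum_{x=1}^N\mathrm{Tr}[O_x\rho_x^{\rm out}]$. The *global* and *local* costs of Ref. [4] use
$$O^G_x=I-|\phi^{\rm out}_x\rangle\langle\phi^{\rm out}_x|,\qquad O^L_x=I-\frac1n\sum_{j=1}^n|\psi_{x,j}\rangle\langle\psi_{x,j}|_j ,$$
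where the local cost has product targets $\bigotimes_j|\psi_{x,j}\rangle$.

We call a cost *balanced* if $\|O_x\|\le1$ and $\frac1N\sum_xO_x=\bar C I$ for some number $\bar C$. The observables are otherwise arbitrary, and the inputs may be mixed. A network that ignores its input then has cost exactly $\bar C$. The local cost is balanced, with $\bar C=1/2$, whenever the targets of each qubit average to $I/2$. Our main example is the *two-state task*: two orthogonal pure inputs, the targets $|0\cdots0\rangle$ and $|1\cdots1\rangle$, and the local cost.

Let $\tau$ be the normalized trace and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The gradient $G^l_j$ is the Hermitian matrix such that replacing $V^l_j$ by $e^{itX}V^l_j$ changes $C$ at rate $\tau(G^l_jX)$. Training by parameter matrix multiplication takes steps $V^l_j\to e^{i\varepsilon H^l_j}V^l_j$, each of which advances the time $s$ by $\varepsilon$. The rule of Ref. [3] is
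$$H^l_j=-\eta\, G^l_j . \tag{1}$$
This is gradient descent on the Pauli coefficients of $H^l_j$. Up to a constant factor, $\eta$ is the learning rate of Ref. [3]; the prefactor $2^n$ used there is included in $G^l_j$. The limit $\varepsilon\to0$ is the gradient flow.

Our lower bounds cover a wider class. We call a trajectory *gradient-bounded* if every $\|H^l_j(s)\|_2$ is at most the largest Hilbert–Schmidt norm of any perceptron's gradient up to time $s$. We also allow each perceptron to make jumps, called kicks, of total Hilbert–Schmidt length at most $2^{-n}$. The class contains rule (1) with any step sizes and any learning rates $\eta^l_j(s)\in[0,1]$, even adaptive ones. It also contains rules that average past gradients. Allowing rates up to $\eta_{\max}$ divides the times below by $\eta_{\max}$.

*Width of the plateau.—*Let $\mathcal B(r)$ be the set of networks $(e^{iX^l_j}V^l_j(0))_{l,j}$ with every $\|X^l_j\|_2\le r$. Our first result holds simultaneously at all points of this set. The symbol $\kappa$ denotes a sufficiently large absolute constant, and all proofs are in the Supplemental Material.

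**Theorem 1.** *Consider a Haar-initialized DQNN with $h\ge1$. Each of the following holds with probability at least $1-e^{-2^n/n}$. For the global cost and $r=n^{-3/2}/L$,*
$$\sup_{\mathcal B(r)}|C-(1-2^{-n})|\le\kappa\, n^{3/2}2^{-3n/2}. \tag{2}$$
*For a balanced cost and any given $r\in[n^{-3/2},1]$,*
$$\sup_{\mathcal B(r)}|C-\bar C|\le\big(\kappa n\,e^{\kappa nr^{2/3}}2^{-n}\big)^{h/2}. \tag{3}$$

For a small enough absolute constant $r$, the right side of (3) is at most $2^{-nh/4}$. This radius is optimal up to a constant factor, because for the two-state task $\mathcal B(2\pi)$ always contains a network of cost zero.

To see this, let $\chi_0,\chi_1$ be the two orthonormal states entering a layer. It suffices that each perceptron of the layer send $|0\rangle\otimes\chi_b$ to $|b\rangle\otimes\chi_b$. This can be arranged by a unitary correction on a subspace of dimension at most four, whose generator has $\|X\|_2\le2\pi$.

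*Lower bounds on the training time.—*The gradient is also uniformly small near the initial point, which limits how fast a trajectory can leave.

**Theorem 2.** *Consider a Haar-initialized DQNN with $h\ge1$, and fix the training data and the cost. With probability at least $1-(M+1)e^{-2^n/n}$, every gradient-bounded trajectory satisfies the following. For the global cost,*
$$1-C(s)\le2^{-n}+\kappa n^{3/2}2^{-3n/2}\quad\text{for all}\quad s\le\frac{2^{n/2}}{\kappa Ln^{7/2}} . \tag{4}$$
*For a balanced cost,*
$$|C(s)-\bar C|\le(\kappa n2^{-n})^{h/2}\quad\text{for all}\quad s\le\frac{2^{n(h-2)/2}}{(\kappa n)^{h/2+2}} . \tag{5}$$

Equation (4) applies to the algorithm of Ref. [3] as proposed, with its fidelity cost. Once there is a hidden layer, the fidelity stays near that of a random guess for exponentially many steps of bounded size, even without shot noise.

*Escaping the plateau.—*The bound (5) becomes exponential only at $h=3$. Our next result shows that its exponent cannot be improved.

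**Theorem 3.** *Fix $h\ge2$ and consider the two-state task on a Haar-initialized DQNN. There are a constant $k=k(h)$ and a schedule of $h-1$ stages, depending only on $n$ and $h$, with the following properties. Each stage applies a random kick to two perceptrons and then runs the gradient flow (1) on those two, with constant learning rates in $(0,1]$. The trajectory is gradient-bounded and ends at a time*
$$s\le n^k\,2^{n(h-2)/2}.$$
*With probability $1-O(2^{-n})$, the final cost is at most $\frac12-n^{-k}$.*

For $h=2$ the escape time is polynomial. Yet Eq. (C1) below shows that the initial derivative of the cost is at most $\mathrm{poly}(n)2^{-n/2}$ along *every* update obeying the constraint $\mathrm{Tr}[(H^l_j)^2]\le2^{n+1}$ of Ref. [4].

The escape is driven by curvature. One perceptron can write information about the input onto a hidden qubit, and a perceptron in the next layer can read it. Each change increases the gradient for the other, so the pair is unstable. For $h>2$, each remaining random layer slows this instability by a factor of about $2^{n/2}$.

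Finally, the hidden layer in Eq. (4) is necessary.

**Proposition 4.** *Consider a Haar-initialized DQNN with $h=0$, the global cost, and one training pair with a pure input and a product target. With probability $1-O(2^{-n})$, the gradient flow (1) with $\eta=1$ reaches $C\le2^{-n}$ in time $O(1/n)$.*

The proofs rest on two estimates. First, the outputs of a random layer have all eigenvalues $O(n2^{-n})$, uniformly over its inputs. Second, moments of order about $2^n$ control the cost on all of $\mathcal B(r)$.

Several ingredients come from elsewhere. The first estimate is a sequential analogue of results for a single random isometry [13], and it uses a comparison of suprema with high moments [14]. The second combines iterated parameter shifts [7] with a Gaussian averaging step familiar from moment bounds for Gaussian chaoses [15]. Theorem 3 adapts the two-trajectory argument of Jin *et al.* [16]. Layerwise training of quantum circuits was proposed in Ref. [17].

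*Conclusions.—*For Haar-random DQNNs with exact gradients and bounded learning rates, barren plateaus persist over exponentially long trajectories. This holds from one hidden layer on for the global cost, and from three on for balanced costs. For the two-state task and fixed $h\ge2$, the optimal time to gain an inverse-polynomial advantage is $2^{n(h-2)/2}$ up to polynomial factors.

We have not shown that equal learning rates attain this time, or that the schedule of Theorem 3 can be continued to zero cost. We also do not know whether the exponent in Eq. (4) is optimal, or how the escape time changes for perceptrons that form only 2-designs.

---

# Supplemental Material

Section A collects notation and four lemmas. Sections B, C, and D prove Theorems 1, 2, and 3, and Section E proves Proposition 4.

## A. Preliminaries

**Notation.** We write $a\lesssim b$ for $a\le\kappa b$, where the absolute constant $\kappa$ may change from line to line. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. For an $m\times m$ matrix we set
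$$|Y|=\|Y\|_2/\sqrt m,\qquad |Y|_1=\|Y\|_1/m,\qquad Y^\circ=Y-\tau(Y)I .$$
Thus $|Y|_1\le|Y|\le\|Y\|$ and $|XY|_1\le|X||Y|$. Averages are written $\langle\cdot\rangle$, and $\langle Y\rangle_p=\langle\|Y\|^p\rangle^{1/p}$. By Markov's inequality, $\|Y\|\le e\langle Y\rangle_p$ except with probability $e^{-p}$.

Each perceptron defines an isometry $W_{l,j}=V^l_j(|0\rangle\otimes I)$. Let $\Gamma_{l,j}$ be the channel that completes layer $l$ after $V^l_j$ has acted. It takes qubit $j$ of layer $l$ together with layer $l-1$, applies $V^l_{j+1},\dots,V^l_n$, and returns qubits $j,\dots,n$ of layer $l$. It acts as the identity on qubit $j$. Define
$$\Lambda_{l,j}=2^{n-j+1}\max_\rho\|\Gamma_{l,j}(\rho)\|,$$
where $\rho$ runs over states. We omit the index $j$ when $j=1$. Layer $l$ is then the channel $\rho\mapsto\Gamma_l(W_l\rho W_l^\dagger)$.

**Concentration.** Let $f:U(m)\to\mathbb R$ be $K$-Lipschitz for $\|\cdot\|_2$. The log-Sobolev inequality for Haar measure [18] gives
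$$\langle e^{t(f-\langle f\rangle)}\rangle\le e^{\kappa t^2K^2/m},\qquad\text{and so}\qquad\langle f-\langle f\rangle\rangle_p\lesssim K\sqrt{p/m}. \tag{A1}$$
If $f\ge0$ and $\langle f\rangle\le\mu$, then $f\le\mu e^{(f-\langle f\rangle)/\mu}$. Hence
$$\langle f\rangle_p\le\mu\exp\!\big(\kappa pK^2/(m\mu^2)\big). \tag{A2}$$
We often use that $V\mapsto\mathrm{Tr}[AVBV^\dagger]$ is $2\|A\|\|B\|_2$-Lipschitz.

We also use Talagrand's comparison inequality [19, Sec. 8.6]. Let $(Z_u)_{u\in E}$ be a centered process on a subset $E\ni0$ of Euclidean space, with $Z_0=0$. If each $Z_u-Z_v$ has sub-Gaussian norm at most $K\|u-v\|$, then $\langle\sup_u|Z_u|\rangle\lesssim K\,w(E)$, where $w$ is the Gaussian width.

**Lemma 1 (flat outputs).** *For every integer $1\le p\le d$,*
$$\langle\Lambda_{l,j}\rangle_p\le\lambda_p:=\kappa\,(d/p)\,e^{\kappa np/d}.$$

*Proof.* Write $\Gamma_{l,j}=\mathrm{id}_2\otimes\Psi$, where $\Psi$ is made of $m=n-j$ perceptrons. Every state on $\mathbb C^2\otimes\mathbb C^d$ satisfies $\rho\le2I\otimes\mathrm{Tr}_1\rho$, where $\mathrm{Tr}_1$ traces out the qubit. Therefore $\Lambda_{l,j}\le4\cdot2^m q$, with $q=\max_\rho\|\Psi(\rho)\|$.

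First fix a unit input vector $x$. Let $\sigma_i$ be the state of the input register after $i$ perceptrons, and let $f_i=\|\sigma_i\|^{1/2}$. The joint state is pure, so $\|\Psi(xx^\dagger)\|=f_m^2$.

Condition on $\sigma=\sigma_{i-1}$, and put $f=f_{i-1}$. Write the next isometry as $W=\sum_a|a\rangle\otimes K_a$. Then $f_i$ is the norm of the block row $(K_0\sqrt\sigma,\ K_1\sqrt\sigma)$, so it is an $f$-Lipschitz function of the perceptron. The Gram matrix of this row is
$$\tfrac12I\otimes\sigma+\tfrac12\sum_{P}P^{\mathsf T}\otimes\sqrt\sigma\,W^\dagger(P\otimes I)W\sqrt\sigma ,$$
where $P$ runs over the three Pauli matrices.

The term indexed by $P$ has norm $\sup_u|Z_u|$, where $Z_u=u^\dagger W^\dagger(P\otimes I)Wu$ and $u$ runs over the image of the unit ball under $\sqrt\sigma$. This ellipsoid has Gaussian width $\lesssim\sqrt{\mathrm{Tr}\,\sigma}=1$. The process is centered, and $Z_u-Z_v$ has Lipschitz constant $2\|uu^\dagger-vv^\dagger\|_2\le4f\|u-v\|$. By (A1) and the comparison inequality, $\langle\sup|Z_u|\rangle\lesssim f/\sqrt d$. Consequently
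$$\langle f_i\rangle\le\big(f^2/2+\kappa f/\sqrt d\big)^{1/2}\le f/\sqrt2+\kappa/\sqrt d .$$
Apply (A2) with the last expression as $\mu$, and then average over $\sigma$:
$$\langle f_i\rangle_{2p}\le e^{\kappa p/d}\big(\langle f_{i-1}\rangle_{2p}/\sqrt2+\kappa/\sqrt d\big).$$
Since $f_0=1$ and $m\le n$, iteration yields $\langle\Psi(xx^\dagger)\rangle_p\lesssim e^{\kappa np/d}2^{-m}$.

It remains to maximize over the input. For fixed $\Psi$, choose a unit vector $y$ with $\|\Psi^\dagger(yy^\dagger)\|=q$, and let $x_*$ be a top eigenvector of this positive matrix. Then $\|\Psi(xx^\dagger)\|\ge q|x^\dagger x_*|^2$ for every unit $x$. For uniformly random $x$,
$$\langle|x^\dagger x_*|^{2p}\rangle=\binom{d+p-1}{p}^{-1}\ge\Big(\frac p{2ed}\Big)^p .$$
Averaging over $x$ and $\Psi$ gives $\langle q\rangle_p\lesssim(d/p)e^{\kappa np/d}2^{-m}$. ∎

**Lemma 2 (contraction).** *Let $\Gamma$ be a fixed channel from dimension $D$ to dimension $d$, with $\|\Gamma(\rho)\|\le\Lambda/d$ for all states. Let $Y(V)$ be a Hermitian $d\times d$ matrix that is a $K$-Lipschitz function of a Haar unitary $V\in U(D)$, for the Hilbert–Schmidt norms. Then*
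$$\big\langle\Gamma^\dagger(Y-\langle Y\rangle)\big\rangle_d\lesssim K\sqrt{\Lambda/d}.$$

*Proof.* For a unit vector $x$ we have $\|\Gamma(xx^\dagger)\|_2\le\sqrt{\Lambda/d}$. By (A1), the variable $\mathrm{Tr}[(Y-\langle Y\rangle)\Gamma(xx^\dagger)]$ has $L^d$ norm $\lesssim K\sqrt{\Lambda/d}$. The operator norm in question is at most twice the largest modulus of this variable over a $1/4$-net of at most $9^{2D}$ vectors. Taking that maximum costs a factor $9^{2D/d}=9^4$ in $L^d$. ∎

For the next lemma, label the perceptrons by $a=1,\dots,M$. Let $f$ be a function of the perceptrons with values in a finite-dimensional real normed space. Call $f$ *admissible* if it is linear in each $V_a\otimes\overline{V_a}$ separately. Costs and constants are admissible. Let $\nabla_af$ be the linear map
$$X\mapsto\partial_tf(\dots,e^{itX}V_a,\dots)\big|_{t=0},$$
with its operator norm relative to $\|X\|_2$. The function $\nabla_af$ is again admissible.

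**Lemma 3 (from moments to neighborhoods).** *Let $f$ be admissible, $2\le p\le d$, and $b=\kappa\sqrt{d/p}$. Then*
$$\langle\nabla_af\rangle_p\le b\langle f\rangle_p,\qquad\Big\langle\sup_{\mathcal B(r)}\|f\|\Big\rangle_p\le e^{bMr}\langle f\rangle_p .$$

*Proof.* Let $R$ be a Hermitian unitary. Then $f(e^{itR}V_a)$ is a linear combination of $1$, $\cos2t$, and $\sin2t$, so
$$\nabla_af[R]=f(e^{i\pi R/4}V_a)-f(e^{-i\pi R/4}V_a).$$
Haar invariance gives $\langle\nabla_af[R]\rangle_p\le2\langle f\rangle_p$. Every Hermitian contraction is a convex combination of Hermitian unitaries. Hence $\langle\nabla_af[X]\rangle_p\le2\|X\|\langle f\rangle_p$ for each fixed Hermitian $X$.

Now let $X$ be an independent standard Gaussian vector in the space of Hermitian matrices with norm $\|\cdot\|_2$. Its operator norm satisfies $\langle X\rangle_p\lesssim\sqrt D+\sqrt p\lesssim\sqrt d$. On the other hand, any fixed linear map $S$ satisfies $\sqrt p\,\|S\|\lesssim\langle SX\rangle_p$. Indeed, a suitable unit linear functional turns $SX$ into a scalar Gaussian of variance $\|S\|^2$. Taking $S=\nabla_af$ proves the first claim.

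Iterating gives $\langle\nabla_1^{k_1}\cdots\nabla_M^{k_M}f\rangle_p\le b^{k_1+\dots+k_M}\langle f\rangle_p$. The Taylor series of $f$ in the generators $X_a$ converges everywhere, so
$$\sup_{\mathcal B(r)}\|f\|\le\sum_{k_1,\dots,k_M\ge0}\|\nabla_1^{k_1}\cdots\nabla_M^{k_M}f\|\prod_a\frac{r^{k_a}}{k_a!}.$$
Minkowski's inequality gives the second claim. ∎

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that a Haar isometry $W:\mathbb C^d\to\mathbb C^2\otimes\mathbb C^d$ satisfies $\|\mathrm{Tr}_1WW^\dagger\|\le2-c_0$, except with probability $e^{-d}$.*

*Proof.* Put $\Pi=I-WW^\dagger$. For a unit vector $x$, let
$$q(x)^2=x^\dagger(2I-\mathrm{Tr}_1WW^\dagger)x=\sum_{a=0,1}\|\Pi(|a\rangle\otimes x)\|^2 .$$
The function $q$ is $\sqrt2$-Lipschitz. If $q\le\epsilon$ somewhere, then $q\le3\epsilon$ at a point of a fixed $\epsilon$-net of at most $(3/\epsilon)^{2d}$ vectors.

For fixed $x$, we may treat $\Pi$ as fixed and the two vectors $|a\rangle\otimes x$ as a random orthonormal pair. The first summand has law $\mathrm{Beta}(d,d)$. Given the first vector, the second summand dominates a $\mathrm{Beta}(d-1,d)$ variable. Since $\Pr[\mathrm{Beta}(a,b)\le t]\le2^{a+b}t^a$, we obtain
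$$\Pr[q(x)\le3\epsilon]\le16^d(3\epsilon)^{4d-2}.$$
For a small constant $\epsilon$, the union bound over the net is at most $e^{-d}$. Take $c_0=\epsilon^2$. ∎

## B. Proof of Theorem 1

We bound a high moment of each cost and then apply Lemma 3.

### 1. Global cost

Take $p=\lceil d/n\rceil$, so that $\lambda_p\lesssim n$ and $b\lesssim\sqrt n$. Fix a training pair, and let $F_0$ be its fidelity. Let $F_j$ be the average of $F_0$ over $V^L_1,\dots,V^L_j$. For $j\ge1$, this averaging leaves layer $h$ and the first $j$ output qubits jointly maximally mixed. Therefore $F_n=1/d$, and
$$F_{j-1}=2^{-(j-1)}\,\mathrm{Tr}\big[\Gamma_{L,j}^\dagger(\varphi_j)\,W_{L,j}\,\sigma_jW_{L,j}^\dagger\big].$$
Here $\varphi_j$ is the reduced target state on qubits $j,\dots,n$. The state $\sigma_1$ is the state of layer $h$ entering the last layer, and $\sigma_j=I/d$ for $j\ge2$.

We have $\|\Gamma_{L,j}^\dagger(\varphi_j)\|\le2^{-(n-j+1)}\Lambda_{L,j}$. As a function of $V^L_j$, the variable $F_{j-1}$ thus has mean $F_j$ and Lipschitz constant $2\Lambda_{L,j}\|\sigma_j\|_2/d$. Moreover, $\|\sigma_1\|_2\le\sqrt{\Lambda_h/d}$, and $\Lambda_h$ is independent of $\Lambda_L$. By (A1) and Lemma 1,
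$$\langle F_0-F_1\rangle_p\lesssim n\,d^{-3/2},\qquad\langle F_{j-1}-F_j\rangle_p\lesssim\sqrt n\,d^{-3/2}\quad(j\ge2).$$
Summing over $j$ and averaging over the training pairs gives
$$\langle C-(1-1/d)\rangle_p\lesssim n^{3/2}d^{-3/2}. \tag{B1}$$
For $r=n^{-3/2}/L$ we have $bMr\lesssim1$. Lemma 3 and Markov's inequality now give Eq. (2).

### 2. Local and other balanced costs

For an output observable with $\|O\|\le1$, define
$$O_L=O,\qquad O_{l-1}=W_l^\dagger\Gamma_l^\dagger(O_l)W_l,\qquad\Omega_l=\big(\Gamma_l^\dagger(O_l)\big)^\circ .$$
Adjoints of channels are unital, so
$$\Omega_l=\big(\Gamma_l^\dagger(W_{l+1}^\dagger\Omega_{l+1}W_{l+1})\big)^\circ . \tag{B2}$$
The three objects $\Gamma_l$, $W_{l+1}$, and $\Omega_{l+1}$ depend on disjoint sets of perceptrons. As a function of $V^{l+1}_1$, the matrix $W_{l+1}^\dagger\Omega_{l+1}W_{l+1}$ has mean zero and Lipschitz constant $2\|\Omega_{l+1}\|$. Lemmas 1 and 2 give $\langle\Omega_l\rangle_p\lesssim\sqrt{\lambda_p/d}\,\langle\Omega_{l+1}\rangle_p$ for $p\le d$. Since $\|\Omega_L\|\le2$,
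$$\langle\Omega_l\rangle_p\le2\,(\kappa\lambda_p/d)^{(L-l)/2}. \tag{B3}$$

The expectation of $O$ on input $\rho$ equals $\tau(\Gamma_1^\dagger(O_1))+\mathrm{Tr}[\Omega_1W_1\rho W_1^\dagger]$. The first term is linear in $O$, independent of $\rho$, and equal to $1$ for $O=I$. For a balanced cost it therefore averages to $\bar C$ over the training set. Hence
$$\langle C-\bar C\rangle_p\le2\,(\kappa\lambda_p/d)^{h/2}. \tag{B4}$$

Choose $p=\lceil dr^{2/3}\rceil$, which lies between $d/n$ and $d$. Then $\lambda_p\le\kappa ne^{\kappa nr^{2/3}}$. Also $bMr\lesssim nhr^{2/3}$, because $L\le2h$. Lemma 3 and Markov's inequality give Eq. (3). ∎

## C. Proof of Theorem 2

Take $p=\lceil d/n\rceil$. Let $r=n^{-3/2}/L$ for the global cost and $r=n^{-3/2}$ for a balanced cost. By definition, $\|G_a\|_2=D\|\nabla_aC\|$.

Apply the first part of Lemma 3 to (B1) or (B4), and then the second part to $\nabla_aC$. Except with probability $Me^{-d/n}$,
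$$\max_a\sup_{\mathcal B(r)}\|G_a\|_2\le g:=\begin{cases}\kappa n^2d^{-1/2}&\text{(global)},\\ \kappa\sqrt n\,d\,(\kappa n/d)^{h/2}&\text{(balanced)}.\end{cases} \tag{C1}$$

The set $\mathcal B(r)$ is a product of geodesic balls for the Hilbert–Schmidt metric. Until a gradient-bounded trajectory first leaves it, each perceptron has traveled a distance at most $gs+2^{-n}$. Since $2^{-n}<r/2$, the trajectory stays in $\mathcal B(r)$ for all $s\le r/(2g)$. Theorem 1 then gives Eqs. (4) and (5). ∎

## D. Proof of Theorem 3

We first analyze the flow of two coupled unitaries. We then verify the required properties of the random network and construct the schedule. In this section, exponents written $O(1)$ may depend on $h$.

### 1. Instability of a pair

Let $T$ be a linear map on Hermitian $D\times D$ matrices with
$$\|TY\|\le K|Y|_1,\qquad K\ge1. \tag{D1}$$
By duality, its adjoint $T^\dagger$ obeys the same bound. Let $A_0,B_0$ be Hermitian contractions. For unitaries $U,Q$, put
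$$B=UB_0U^\dagger,\qquad A=QA_0Q^\dagger,\qquad f=\tau(A\,TB).$$
Gradient ascent of $f$, with learning rates $1$ and $\theta^2$, is
$$\dot U=[T^\dagger A,B]\,U,\qquad\dot Q=\theta^2[TB,A]\,Q. \tag{D2}$$
We give pairs of matrices the norm $|(X,Y)|^2=|X|^2+|Y|^2$. The flow starts from the kicked point $(U,Q)=(e^{\omega g_1},e^{\theta\omega g_2})$. Here $\omega=D^{-2}$, and $g=(g_1,g_2)$ is uniform in the unit ball of anti-Hermitian pairs.

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\gamma\le1$, and suppose that*
$$|[T^\dagger[Y,A_0],B_0]|\ge\gamma|Y|$$
*for some anti-Hermitian $Y\ne0$. Suppose also that $D^{-1}\le\theta\le c_1\gamma/(Kn)$ and $\|T^\dagger A_0\|\le K\theta^2$. Set $t_*=4\ln D/(\theta\gamma)$. Then, with probability $1-O(1/D)$,*
$$f(t)-f(0)\ge\frac{\theta^2}{4t_*}\qquad\text{for all }t\ge t_* .$$

*Proof.* **Linearization.** Use the coordinates $z=(U-I,\ (Q-I)/\theta)$ in the real Hilbert space of pairs of complex matrices. Then (D2) reads
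$$\dot z=\Phi(z)=\big([T^\dagger A,B]U,\ \theta[TB,A]Q\big),\qquad\text{and}\qquad\dot f=|\dot z|^2 .$$
Write $Y^{\rm a}$ for the anti-Hermitian part of $Y$, and define $EY=[T^\dagger[Y^{\rm a},A_0],B_0]$. Its adjoint is $E^\dagger X=[T[X^{\rm a},B_0],A_0]$. The operator
$$J(X,Y)=\theta\,(EY,\ E^\dagger X)$$
is symmetric. Its norm and its largest eigenvalue both equal $\mu=\theta\|E\|\ge\theta\gamma$. A corresponding unit eigenvector $v$ lies in the range of $J$, so it is an anti-Hermitian pair.

Let $z,\tilde z$ come from two pairs of unitaries, with $|z|,|\tilde z|\le\theta$. Put $\xi=(\xi_1,\xi_2)=z-\tilde z$. We claim that
$$|\Phi(z)-\Phi(\tilde z)-J\xi|\lesssim K\theta^2|\xi| . \tag{D3}$$

First, $|B-\tilde B|\le2|\xi|$ and $|A-\tilde A|\le2\theta|\xi|$. At both points we also have
$$|B-B_0|\le2\theta,\qquad|A-A_0|\le2\theta^2,\qquad\|T^\dagger A\|\le3K\theta^2,\qquad\|TB\|\le K .$$
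Next, $B-\tilde B=\xi_1B_0U^\dagger+\tilde UB_0\xi_1^\dagger$. The Hermitian part of $U-I$ is $-(U-I)^\dagger(U-I)/2$. Thus the Hermitian part of $\xi_1$ has $|\cdot|_1$-norm at most $\theta|\xi|$. These two facts, and their counterparts for $Q$, give
$$\big|B-\tilde B-[\xi_1^{\rm a},B_0]\big|_1\le4\theta|\xi|,\qquad\big|A-\tilde A-\theta[\xi_2^{\rm a},A_0]\big|_1\le4\theta^3|\xi| . \tag{D4}$$

The first component of $\Phi(z)-\Phi(\tilde z)$ is
$$[T^\dagger(A-\tilde A),B]U+\big([T^\dagger\tilde A,B]U-[T^\dagger\tilde A,\tilde B]\tilde U\big).$$
The second term is at most $6\|T^\dagger\tilde A\||\xi|\lesssim K\theta^2|\xi|$. In the first term, $\|T^\dagger(A-\tilde A)\|\le2K\theta|\xi|$. Replacing $(B,U)$ by $(B_0,I)$ therefore costs $\lesssim K\theta^2|\xi|$. By (D1) and (D4), what remains differs from $\theta E\xi_2$ by $\lesssim K\theta^3|\xi|$.

The second component is
$$\theta[T(B-\tilde B),A]Q+\theta\big([T\tilde B,A]Q-[T\tilde B,\tilde A]\tilde Q\big).$$
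Its second term is at most $6K\theta^2|\xi|$. In the first term, replacing $(A,Q)$ by $(A_0,I)$ costs $\lesssim K\theta^3|\xi|$. By (D1) and (D4), what remains differs from $\theta E^\dagger\xi_1$ by $\lesssim K\theta^2|\xi|$. This proves (D3).

**Comparison of two trajectories.** Let $t_1=4\ln D/\mu\le t_*$. Call a kick *stuck* if $|z(t)|\le\theta$ throughout $[0,t_1]$. Suppose that $g$ and $g-\beta v$ are both stuck, and let $\xi(t)$ be the difference of their trajectories.

Every kick has $\omega\|g_i\|\le D^{-3/2}$. Expanding the exponentials gives $|\xi(0)-\omega\beta v|\le\omega|\beta|/10$.

By (D3), $|\dot\xi-J\xi|\le\epsilon|\xi|$ with $\epsilon=\kappa K\theta^2$. For small $c_1$ we have $\epsilon t_*\le1/10$. Grönwall's inequality gives $|\xi(t)|\le e^{(\mu+\epsilon)t}|\xi(0)|$. Duhamel's formula then gives
$$|\xi(t)-e^{tJ}\xi(0)|\le e^{\mu t}(e^{\epsilon t}-1)|\xi(0)| .$$
Taking the component along $v$, we find
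$$2\theta\ge|\xi(t_1)|\ge\tfrac12e^{\mu t_1}\omega|\beta|=\tfrac12D^2|\beta| .$$
The stuck kicks therefore meet each line parallel to $v$ in a set of diameter at most $4D^{-2}$. The kicks live in dimension $m=2D^2$, and the volume ratio of the unit balls in dimensions $m-1$ and $m$ is at most $\sqrt m$. Hence a kick is stuck with probability $O(1/D)$.

For any other kick, $|z(t)-z(0)|\ge\theta-\omega\ge\theta/2$ at some $t\le t_*$. By Cauchy–Schwarz,
$$f(t)-f(0)=\int_0^t|\dot z|^2\ge\frac{\theta^2}{4t_*}.$$
Since $f$ is nondecreasing, the lemma follows. ∎

### 2. Properties of the initial network

Let $\rho^l_0,\rho^l_1$ be the states of layer $l$ for the two inputs, and let $\delta_l=d(\rho^l_0-\rho^l_1)$. Define $O_l$ and $\Omega_l$ as in Section B from $O=\frac1n\sum_jZ_j$. Then, for every $l$,
$$C=\tfrac12-\tfrac14\tau(O_l\delta_l). \tag{D5}$$

Set $T_lY=|0\rangle\langle0|\otimes\Gamma_l(Y)$. Its adjoint is $T_l^\dagger Y=\Gamma_l^\dagger(\langle0|Y|0\rangle)$. For a Pauli matrix $P$, let $\hat P=|0\rangle\langle0|\otimes P_1$, where $P_1$ acts on the first qubit of layer $l$. Since $\Gamma_l$ leaves that qubit untouched, $T_l^\dagger\hat P=P\otimes I$.

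**Lemma 6.** *Except with probability $\exp(-d/n^{O(1)})$, the initial network has the following properties, with $\Lambda=\kappa n$.*

*(i) For all $l$, $\Lambda_l\le\Lambda$ and $\|\mathrm{Tr}_1W_lW_l^\dagger\|\le2-c_0$. In particular, $T_l$ satisfies (D1) with $K=2\Lambda$.*

*(ii) With $\alpha_l=n^{-1}(2\sqrt d)^{-(L-l)}$ and some $k_0=O(1)$, we have $\alpha_l\le|\Omega_l|\le\|\Omega_l\|\le n^{k_0}\alpha_l$ for all $l$. Moreover, $|\delta_1|\ge1$.*

*(iii) For $2\le l\le h$, let $A_0=(V^{l+1}_1)^\dagger\Omega_{l+1}V^{l+1}_1/\|\Omega_{l+1}\|$. There is $\nu\ge2|A_0|^2$ such that, for each Pauli matrix $P$,*
$$\|T_l^\dagger A_0\|+\big\|T_l^\dagger[[\hat P,A_0],A_0]-\nu\,P\otimes I\big\|\lesssim\sqrt{\Lambda/d}.$$

*Proof.* Part (i) follows from Lemma 1 with $p=\lceil d/n\rceil$ and from Lemma 4. The upper bound in (ii) follows from (B3).

For the lower bounds, note that the Choi matrix of $\Gamma_l$ has trace $D$ and rank at most $d$. The squared Hilbert–Schmidt norm of the superoperator $T_l$ is the trace of the square of this matrix, so it is at least $D^2/d=4d$. Compressing $T_l$ to traceless inputs and outputs removes at most $|T_lI|^2+|T_l^\dagger I|^2\le K^2+1$. At least $3d$ remains.

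A Haar conjugate of a traceless Hermitian matrix has isotropic covariance on the traceless Hermitian matrices. Averaging (B2) over $V^{l+1}_1$ therefore gives
$$\langle|\Omega_l|^2\rangle\ge\frac{3d}{D^2}|\Omega_{l+1}|^2=\frac3{4d}|\Omega_{l+1}|^2 .$$
By (D1), $|\Omega_l|$ is a $2K\|\Omega_{l+1}\|/\sqrt D$-Lipschitz function of that perceptron. If (ii) holds for $l+1$, then (A1) gives $|\Omega_l|\ge|\Omega_{l+1}|/(2\sqrt d)$ with the stated probability. The induction starts from $|\Omega_L|\ge1/n$, which holds because $Z\otimes I$ has coefficient $1/n$ in $\Omega_L$.

The same calculation, averaging over $V^1_1$ and using $\|\rho^0_0-\rho^0_1\|_2^2=2$, gives $\langle|\delta_1|^2\rangle\ge3/2$. We also have $\|d\,\Gamma_1(Y)\|\le\Lambda\|Y\|_1$, so $|\delta_1|$ is a $2\sqrt2\Lambda$-Lipschitz function of $V^1_1$. By (A1), $|\delta_1|\ge1$ with the stated probability.

For (iii), average over $V^{l+1}_1$. The matrices $A_0$ and $\hat P$ are traceless, and the Haar moment formulas give
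$$\langle A_0\rangle=0,\qquad\langle A_0^2\rangle=|A_0|^2I,\qquad\langle A_0\hat PA_0\rangle=-\frac{|A_0|^2}{D^2-1}\hat P .$$
Hence $\langle[[\hat P,A_0],A_0]\rangle=\nu\hat P$, with $\nu=2|A_0|^2D^2/(D^2-1)$. Both $A_0$ and the double commutator are $\kappa$-Lipschitz in the perceptron. Lemma 2, applied to their $\langle0|\cdot|0\rangle$ blocks, gives the claim. ∎

### 3. The schedule

Assume the conclusions of Lemma 6. Stage $l$, for $l=2,\dots,h$ in this order, trains $V^l_1$ with learning rate $1$ and $V^{l+1}_1$ with learning rate $\theta_l^2$.

No channel $\Gamma_l$ ever changes. Therefore $\|\delta_l\|\le\Lambda$ at all times, for all $l\ge1$. When stage $l$ begins, $V^{l+1}_1$ and $\Omega_{l+1}$ still have their initial values, and $\Omega_{l+1}$ is constant during the stage. We maintain two further conditions at the start of stage $l$:

- (a) $|\delta_{l-1}|\ge n^{-O(1)}$.
- (b) $V^l_1$ is within $c_0/8$ of its initial value in operator norm.

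Both hold for $l=2$.

**Reduction to the pair flow.** At the start of stage $l$, put $T=T_l$ and $B_0=W_l\delta_{l-1}W_l^\dagger/\Lambda$. Take $A_0$ from Lemma 6(iii). Write the two evolving perceptrons as $UV^l_1$ and $V^{l+1}_1Q^\dagger$. Since $\delta_l$ is traceless, Eq. (D5) becomes
$$C=\tfrac12-\tfrac12\Lambda\|\Omega_{l+1}\|\,f . \tag{D6}$$
Translations and inversion are isometries of the unitary group. The training flow is thus exactly (D2), in the time variable $t=\Lambda\|\Omega_{l+1}\|s/2$ measured from the start of the stage.

**The unstable direction.** By (b) and Lemma 6(i), the projector $\Pi=W_lW_l^\dagger$ satisfies $\|\mathrm{Tr}_1\Pi\|\le2-c_0/2$. Since $B_0=B_0\Pi$, every Hermitian $Y$ obeys
$$|\mathrm{Tr}[B_0(I\otimes Y)]|^2\le\|B_0\|_2^2\,\mathrm{Tr}[(\mathrm{Tr}_1\Pi)Y^2].$$
It follows that $\|\mathrm{Tr}_1B_0\|_2^2\le(2-c_0/2)\|B_0\|_2^2$. Expanding the first qubit in Pauli matrices gives
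$$\sum_P|[P\otimes I,B_0]|^2=\frac8D\Big(\|B_0\|_2^2-\tfrac12\|\mathrm{Tr}_1B_0\|_2^2\Big)\ge2c_0|B_0|^2 .$$
Choose the $P$ with the largest summand, and let $Y=[\hat P,A_0]$. This matrix is anti-Hermitian, with $|Y|\le2$. By Lemma 6(iii),
$$|[T^\dagger[Y,A_0],B_0]|\ge2|A_0|^2\sqrt{2c_0/3}\;|B_0|-\kappa\sqrt{\Lambda/d}.$$
Lemma 6(ii) gives $|A_0|\ge n^{-k_0}$, and (a) gives $|B_0|=|\delta_{l-1}|/(\sqrt2\Lambda)\ge n^{-O(1)}$. The first hypothesis of Lemma 5 therefore holds with a deterministic $\gamma=n^{-O(1)}$. The hypothesis $\|T^\dagger A_0\|\le K\theta^2$ holds for every inverse-polynomial $\theta$, again by Lemma 6(iii).

**Choice of parameters.** Apply the kick of Lemma 5, and run the stage for the time
$$s_l=\frac{2t_*}{\Lambda\alpha_{l+1}} .$$
By Lemma 6(ii), the elapsed value of $t$ lies between $t_*$ and $n^{k_0}t_*$. Since $\|\dot Q\|\le2K\theta^2$, the perceptron $V^{l+1}_1$ moves in operator norm by at most
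$$D^{-3/2}+2K\theta^2n^{k_0}t_*=D^{-3/2}+\frac{8K\theta n^{k_0}\ln D}{\gamma}.$$
Choose $\theta=\theta_l=n^{-O(1)}$ so small that this is at most $c_0/8$ and that $\theta\le c_1\gamma/(Kn)$. Condition (b) then holds for the next stage.

Just after the kick, $|f|\le\|T^\dagger A_0\|+2K\omega$, which is exponentially small. Lemma 5 gives $f\ge n^{-O(1)}$ at the end of the stage, with probability $1-O(1/D)$. Since $f\le|TB|=|\delta_l|/(\sqrt2\Lambda)$, condition (a) holds for the next stage as well.

After stage $h$, Eq. (D6) and $\|\Omega_L\|\ge1/n$ give $C\le\frac12-n^{-O(1)}$. The total time is
$$\sum_{l=2}^hs_l\le\sum_{l=2}^hn^{O(1)}d^{(h-l)/2}\le n^{O(1)}d^{(h-2)/2}.$$
All rates and durations depend only on $n$ and $h$. Each perceptron receives at most two kicks, each of Hilbert–Schmidt length at most $D^{-3/2}$. The trajectory is therefore gradient-bounded. ∎

## E. Proof of Proposition 4

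Let the target be $\bigotimes_j|\psi_j\rangle$, and let $v_0$ be the input vector. Define
$$v_j=(\langle\psi_j|\otimes I)W_{1,j}v_{j-1},\qquad p_j=\|v_j\|^2/\|v_{j-1}\|^2 .$$
The fidelity is $F=1-C=\|v_n\|^2=\prod_jp_j$. By (A1), initially every $p_j\ge\frac12-\frac1{4n}$, except with probability $ne^{-d/(\kappa n^2)}$. On this event $F(0)\ge1/(2d)$.

At any point with $F>0$ and $p_j<1$, write
$$W_{1,j}v_{j-1}=\|v_{j-1}\|\big(\sqrt{p_j}\,u+\sqrt{1-p_j}\,u'\big).$$
Here $u$ and $u'$ are unit vectors whose output qubit is in the state $\psi_j$ and in the orthogonal state, respectively.

Let $iX=uu'^\dagger-u'u^\dagger$, so that $|X|^2=1/d$. Moving $V^1_j$ along $X$ changes $v_j$ at rate $\sqrt{1/p_j-1}\;v_j$. It therefore changes $F$ at rate $2F\sqrt{1/p_j-1}$. By Cauchy–Schwarz,
$$|G^1_j|^2\ge4dF^2(1/p_j-1)\ge4dF^2\ln(1/p_j),$$
and this is trivially true when $p_j=1$.

Along the flow, $dF/ds=\sum_j|G^1_j|^2\ge4dF^2\ln(1/F)$. The variable $y=1/F$ thus satisfies $dy/ds\le-4d\ln y$. It reaches $1+2^{-n}$ within time
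$$\frac1{4d}\int_{1+2^{-n}}^{2d}\frac{dy}{\ln y}\lesssim\frac1d\Big(n+\frac dn\Big)\lesssim\frac1n ,$$
and from then on $C\le2^{-n}$. ∎
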